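# Enough Context Is Not Enough: The Computational Limits of Left-to-Right Constituency Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Many neural parsers commit to structure while reading a sentence from left to right. Li and Risteski (2021) showed that they fail on probabilistic context-free grammars (PCFGs) whose parses depend on unread words. We ask whether missing context is the only obstacle: if some *function* of the left context produces the max-likelihood parse, can an *algorithm* produce it?

If every sentence has a unique max-likelihood bracketing, the answer is yes. A greedy parser then succeeds, with linearly many arithmetic operations, whenever any left-to-right parser does. The best exact-match accuracy on sentences of a given length can also be attained in polynomial time, up to any fixed tolerance.

Without uniqueness the answer is no, and changing the grammar does not help. For every $\epsilon>0$ we construct a PCFG for which a syntactic distance with no look-ahead gives a max-likelihood parse of every sentence. Yet for **every** grammar of the same language in Chomsky normal form, every computable beam search that always retains some parse needs width $2^{t^{1-\epsilon}}$ within the first $t$ words, for all large $t$. This worst-case bound allows any look-ahead bounded by a function of the position. Assuming one-way permutations, we also give a fixed PCFG with a perfect left-to-right distance on which polynomial-size networks with constant look-ahead fail for almost all long sentences.

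## 1 Introduction

A language model reads its input in order, so a parser built into it usually does too. This is the case for the syntactic distances of PRPN and ON-LSTM (Shen et al., 2018, 2019) and for transition-based models (Dyer et al., 2016). It is therefore important to know which structures can be recovered in this order.

Li and Risteski (2021) studied this question for PCFGs. They treat a parser as an arbitrary function of the context available to it. They show that full context suffices for every grammar, and that left context with bounded look-ahead can fail. In their examples, two sentences share a long prefix but need different trees over it.

A network cannot compute an arbitrary function. With full context this is harmless, since the CKY algorithm finds a max-likelihood parse in cubic time. A left-to-right parser has a different task, because each of its decisions must suit all the ways in which the sentence might continue. This leads to our question:

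*When the left context contains enough information to parse, is there an algorithm that can use it?*

We answer this both for parsers that must be right on all sentences and for parsers evaluated on random sentences.

| | Unique max-likelihood bracketings | Ties allowed |
|---|---|---|
| All sentences | Yes, greedily (Theorem 1) | No in general, even with a new grammar and a nearly exponential beam (Theorem 2) |
| Random sentences of length $n$ | Yes, in polynomial time, up to any fixed loss (Theorem 3) | Not efficiently in general, if one-way permutations exist (Theorem 4) |

Theorem 2 is the main result. When a left-to-right parser fails, the usual remedies are a larger model, more look-ahead, a transformed grammar, sampling, or a wider beam. We exhibit a language on which all of these together fail, unless the beam is nearly exponential. Nevertheless, one hypothesis and no look-ahead suffice in principle. The obstacle belongs to the language itself, so it also applies to an unsupervised learner that may choose its own grammar for that language.

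Our counterexamples are artificial, and we make no claim that natural language contains them.

## 2 Overview of Results

Call a PCFG *tie-free* if, for each sentence, all max-likelihood parses have the same unlabeled bracketing. Tie-free grammars may be highly ambiguous.

### 2.1 All sentences

**Theorem (Informal, greedy parsing).** *If a left-to-right distance with look-ahead $k$ parses every sentence of a tie-free PCFG, then so does an explicit greedy parser with the same look-ahead and $O(n)$ arithmetic operations.*

**Theorem (Informal, limitation of computable parsers).** *For each $\epsilon>0$, some PCFG has a perfect left-to-right distance, but for every grammar of its language in Chomsky normal form, computable beam search needs width $2^{t^{1-\epsilon}}$ in the worst case.*

Width $4^t$ suffices for every grammar, since it allows all partial bracketings of $t$ words to be kept.

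### 2.2 Typical sentences

**Theorem (Informal, near-optimal accuracy).** *For tie-free PCFGs with rational weights and any fixed $\epsilon>0$, a polynomial-time left-to-right parser comes within $\epsilon$ of the best exact-match accuracy that its look-ahead permits on sentences of a given length.*

**Theorem (Informal, limitation of efficient parsers).** *If one-way permutations exist, some PCFG has a perfect left-to-right distance, while polynomial-size distances with constant look-ahead have exact-match accuracy $O(n^{-1/4})$ on sentences of length $n$.*

### 2.3 The counterexample family

A *counter machine* $M$ has finitely many counters and a finite set $\Delta$ of transitions between states. A transition increments a counter, decrements a positive counter, or asserts that a counter is zero. The first $D$ counters hold the input and the others start at zero. For any disjoint computably enumerable sets $A_0,A_1\subseteq\mathbb N^D$, there is a machine with a legal computation from input $e$ to the state $\mathrm{halt}_\beta$ exactly when $e\in A_\beta$ (Minsky, 1967).

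Let $I$ consist of $D$ extra letters, each of which increments one input counter. A *header* is a word $e\in I^+$, which we also read as its vector of letter counts. A *transcript* is a word $\gamma\in\Delta^*$ that follows the state graph from the initial state. It need not respect the counters.

**Definition 2.1 (Challenges).** A *challenge* to $x\in(I\cup\Delta)^*$ consists of a prefix of $x$, a counter, and a sign. The sign $-$ is always allowed. The sign $+$ is allowed if the prefix ends by asserting that this counter is zero. The *value* of the challenge is the sign times the net change of the counter along the prefix. Let $\operatorname{err}(x)$ be the largest value, and put
$$F(x)=2|x|+\operatorname{err}(x).$$

The empty prefix has value $0$, so $2|x|\le F(x)\le3|x|$. Moreover, $\operatorname{err}(e\gamma)=0$ exactly when $\gamma$ is a legal computation on input $e$.

**Definition 2.2 (Compare-or-remember language).** An *opening* is a word $u=e\,a^ib^j\,;$ with $e$ a header and $i,j\ge1$. A *closing* is a word $v=\langle\gamma\,\#\,z\rangle$ with $\gamma$ a transcript and $z\in\{c,\bar b\}^*$. The semicolon, the angle brackets and $\#$ are letters. The pair $(u,v)$ *matches* if at least one of the following holds:

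- **(M)** $z$ contains fewer than $F(e\gamma)$ letters $c$.
- **(M0)** $\gamma$ ends in $\mathrm{halt}_0$, $i=j$, and $z=c^{2|e\gamma|}$.
- **(M1)** $\gamma$ ends in $\mathrm{halt}_1$, and $z=c^{2|\gamma|}\,\bar b^{\,j}\,c^{2|e|}$.

With one more letter $o$, define
$$\mathcal L_M=\{u_1\cdots u_m\,o^K\,v_m\cdots v_1:\ m,K\ge1,\ \text{every }(u_r,v_r)\text{ matches}\}.$$

On reading $a^ib^j$, a parser can compare $i$ with $j$, or it can remember $j$. It cannot do both. If the later transcript is illegal, (M) makes the choice irrelevant. If the transcript is legal and halts, the header already determines which choice is needed. So a safe choice always exists, but finding it requires predicting the outcome of a computation.

## 3 Related Works

The representational framework is that of Li and Risteski (2021). Left-to-right parsing with a finite control goes back to Knuth (1965). The tables in our greedy parser are a max-product analogue of his items and of prefix probabilities (Stolcke, 1995).

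The closest work to Theorem 2 concerns *history-deterministic* pushdown automata, whose choices can be made by a function of the input read so far, called a resolver. Guha et al. (2024) show that some such automata have no resolver implementable by a pushdown transducer. Bedi and Lehtinen (2025) allow several simultaneous runs and prove hierarchies in their number, with no restriction on computation. Theorem 2 concerns all automata and normal-form grammars for one language. It separates the number of hypotheses needed in principle from the number needed by an algorithm.

The construction borrows several ideas. Choosing a maximum after its arguments have been stacked is the mechanism behind Guha et al.'s language $\{a^i\$a^j\$b^k\$:k\le\max(i,j)\}$. Detecting illegal counter computations by a maximum of sums comes from undecidability proofs for weighted automata (Almagor et al., 2011; see also Krob, 1994). The conflict between two comparisons is familiar from inherent ambiguity (Parikh, 1966). Our diagonalization extends the construction of computably inseparable sets (Kleene, 1950).

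Theorem 3 uses sparse sampling (Kearns et al., 2002), after showing that only boundedly many parsing decisions require planning. Chen and Goldberg (2018) give a guarantee of a similar form for optimal stopping. Theorem 4 spot-checks a computation tableau (Cook, 1971), in the spirit of one-way interactive proofs (Condon, 1993).

## 4 Preliminaries

### 4.1 Probabilistic context-free grammars

Grammars are in Chomsky normal form (CNF), with no useless nonterminals and no empty sentence. The *bracketing* of a parse is the set of spans of its nodes. We write $P_n$ for the distribution of sentences conditioned on length $n$.

We may specify a PCFG by arbitrary positive rule weights, using a standard normalization (Abney et al., 1999; Chi, 1999). Multiply all lexical weights by a constant small enough that the total weight $Z_A$ of trees rooted at each $A$ is finite. Then multiply the weight of $A\to BC$ by $Z_BZ_C/Z_A$, and that of $A\to a$ by $1/Z_A$. The result is a PCFG with the same ratios between trees of equal length. In particular, weights all equal to $1$ give a PCFG in which every parse is a max-likelihood parse.

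We also use *shrinking*. In a grammar with at most $g$ nonterminals, the yield of any node can be replaced by a subsequence of length at most $2^g$ without leaving the language. To do so, repeatedly replace a node in its subtree by a descendant with the same label.

### 4.2 Syntactic distances and stacks

Pad a sentence $W=w_1\cdots w_n$ on the right with end symbols $\dashv$. A *distance with look-ahead $k$* assigns to the gap before $w_t$ a number $d_t$ depending only on $w_1\cdots w_{t+k}$. It induces a bracketing by splitting recursively at the largest gap, which is required to be unique. It *1-represents* $G$ if it induces the bracketing of a max-likelihood parse of every sentence. Algorithms and circuits output distances as rational numbers.

For $t<n$, the *stack* $\sigma_t$ of a bracketing is the set of its spans contained in $[1,t]$. The maximal spans of the stack are its *chunks*. A shift-reduce parser has built exactly $\sigma_t$ when it shifts $w_{t+1}$. Here a shift adds a one-word chunk, and a reduce merges the last two chunks.

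A map from a set of sentences to bracketings is *$k$-causal* if $\sigma_t$ depends only on $w_1\cdots w_{t+1+k}$. The next lemma is a form of the stack construction of Cartesian trees (Gabow et al., 1984).

**Lemma 1.** *A map is induced by a distance with look-ahead $k$ if and only if it is $k$-causal. Both conversions take polynomial time.*

*Proof.* Set $d_1=\infty$. For $i<j<n$, the span $[i,j]$ is induced exactly when
$$\max(d_{i+1},\dots,d_j)<\min(d_i,d_{j+1}).$$
Thus $d_2,\dots,d_{t+1}$ determine $\sigma_t$.

Conversely, let $h_t$ be the number of chunks of $\sigma_{t-1}$, and put $d_t=-h_t-1/t$. Suppose a node splits at gap $t$. A gap $t'$ inside its left child has $t'<t$ and $h_{t'}\ge h_t$. A gap $t'$ inside its right child has $h_{t'}\ge h_t+1$. In both cases $d_{t'}<d_t$. ∎

A top-down transition parser closes all constituents ending at $t$ before it shifts $w_{t+1}$. It is therefore causal as well, and our lower bounds apply to it.

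### 4.3 Pushdown automata

A *resolver* for a pushdown automaton assigns an accepting run to each accepted word, so that the part of the run up to the reading of $w_t$ depends only on $w_1\cdots w_t$. It is *computable* if that part can be computed from $w_1\cdots w_t$.

**Lemma 2.** *If an automaton for $\mathcal L$ has a resolver, then some CNF grammar for $\mathcal L$ has a $0$-causal choice of parses. If the resolver is computable, so are the stacks.*

*Proof.* Split the moves so that each reads a letter, pushes a symbol, or pops a symbol. Empty the pushdown store at the end. Let the nonterminal $[p,q]$ generate the inputs of balanced runs from state $p$ to state $q$, using these rules:

- $[p,p]\to\varepsilon$;
- $[p,q]\to[p,r]\,a$, if a move from $r$ to $q$ reads $a$;
- $[p,q]\to[p,r]\,[r',q']$, if a move from $r$ to $r'$ pushes a symbol that a move from $q'$ to $q$ pops.

The derivation of a run has one nonterminal node for each moment of the run. That node covers the segment since the latest unmatched push, or since the start if there is none. Hence the nonempty spans inside $[1,t]$ can be read from the run before $w_{t+1}$ is consumed. The usual conversion to CNF removes empty subtrees and contracts unary chains, which preserves the nonempty spans. ∎

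## 5 Computational Power of Left-to-Right Parsers on All Sentences

### 5.1 Tie-free grammars

**Theorem 1 (Greedy parsing).** *Let $G$ be a tie-free PCFG that is 1-represented by a distance with look-ahead $k$. Then such a distance can be computed from left to right with $O(n)$ arithmetic operations and comparisons. The constant depends on $G$ and $k$.*

*Proof.* Let $\tau(W)$ be the max-likelihood bracketing of $W$. By Lemma 1, $\tau$ is $k$-causal.

Suppose $t<n$ words have been shifted. Consider all parse trees, of all sentences, whose padded yield begins with $w_1\cdots w_{t+1+k}$ and whose shift-reduce sequence extends the actions taken so far. The greedy parser takes the next action of a most probable such tree $T^*$. The maximum exists because tree probabilities have a finite sum. After the last shift, the parser only reduces.

Assume inductively that the actions so far agree with $\tau(W)$. Let $W^*$ be the yield of $T^*$. By causality, $\tau(W^*)$ and $\tau(W)$ have the same actions up to and including the shift of $w_{t+1}$. So a max-likelihood parse of $W^*$ is among the trees considered, and $T^*$ is itself a max-likelihood parse of $W^*$. Since $G$ is tie-free, $T^*$ has bracketing $\tau(W^*)$. Its next action is therefore correct for $W$.

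It remains to find each action with $O(1)$ operations. Write $\pi$ for the rule probabilities and $\lfloor x\rfloor$ for the first $k+1$ symbols of $x$. For the current chunks $C_1,\dots,C_h$, store two kinds of tables:

- $\mathrm{in}_r(A)$ is the best probability of a labeling of $C_r$, with its existing bracketing, whose root is $A$.
- $\mathrm{out}_r(B,v)$ is the best probability of a tree rooted at $S$ with one unexpanded leaf $B$. The maximal subtrees to the left of $B$ must be labelings of $C_1,\dots,C_r$. The padded yield to its right must begin with $v$, where $|v|=k+1$.

Descending from $A$ to a left child $B$, whose sibling has yield $x$, changes the pair $(A,v)$ to $(B,\lfloor xv\rfloor)$. It contributes the probabilities of the rule and of the sibling's tree. Let $\Lambda$ give the best product over any sequence of such steps between two pairs, including the empty sequence. This finite table depends only on $G$ and $k$. Then $\mathrm{out}_0(B,v)=\Lambda((S,\dashv^{k+1}),(B,v))$, and
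$$\mathrm{out}_r(B,v)=\max_{A\to A'A'',\ v'}\mathrm{out}_{r-1}(A,v')\,\pi(A\to A'A'')\,\mathrm{in}_r(A')\,\Lambda((A'',v'),(B,v)).$$

Let $\lambda=w_{t+1}\cdots w_{t+1+k}$. The best trees continuing with a shift and with a reduce have respective probabilities
$$\max_{B,\ \lfloor w_{t+1}v\rfloor=\lambda}\mathrm{out}_h(B,v)\,\pi(B\to w_{t+1}),
\qquad
\max_B\ \mathrm{out}_{h-2}(B,\lambda)\,\mathrm{in}'(B).$$
Here $\mathrm{in}'(B)=\max_{A',A''}\pi(B\to A'A'')\,\mathrm{in}_{h-1}(A')\,\mathrm{in}_h(A'')$ is the table of the merged chunk, and reducing requires $h\ge2$.

Each of the $2n-1$ actions creates tables for just one chunk. The formula in Lemma 1 turns the chunk counts into distances. ∎

### 5.2 General grammars

A *predictor* is a randomized algorithm that receives a position $t$ and has access to a sentence longer than $t$. It reads at most the first $t+1+k(t)$ padded symbols, for some function $k$. With probability one it halts and outputs a set of spans. There is no restriction on its running time or on the growth of $k$.

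**Theorem 2 (Limitation of computable parsers).** *For every $\epsilon\in(0,1)$ there is a context-free language $\mathcal L$ with the following properties.*

*(a) Some PCFG for $\mathcal L$ is 1-represented by a distance with look-ahead $0$.*

*(b) Let $G'$ be any CNF grammar for $\mathcal L$, and let $\Pi$ be any predictor. For all sufficiently large $t$, there are a sentence $W\in\mathcal L$ and a position $t'\le t$ such that*
$$\Pr[\Pi\text{ outputs the stack }\sigma_{t'}\text{ of some }G'\text{-parse of }W]\le2^{-t^{1-\epsilon}}.$$

We first prove (a) for every $\mathcal L_M$. We then show that the stacks of any grammar for $\mathcal L_M$ reveal the outcomes of $M$. Finally we choose $M$.

**Lemma 3.** *For every counter machine $M$, some pushdown automaton for $\mathcal L_M$ has a resolver. Consequently $\mathcal L_M$ satisfies (a).*

*Proof.* On an opening, the automaton pushes a separator and the header, and chooses a mode.

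- In mode 0, it pushes the $a$'s, cancels them against the $b$'s, discards any remainder, and records whether $i=j$.
- In mode 1, it skips the $a$'s and pushes the $b$'s.

It then pushes the mode and the record. It skips the block $o^K$.

On a closing, it retrieves the mode and the record. It pushes $\gamma$, checking that $\gamma$ is a transcript. It next chooses a challenge to $e\gamma$. The counter and sign are kept in the finite control, and the end of the prefix is selected while popping.

The letters of $e\gamma$ are now popped to pay for the $c$'s in $z$. A letter outside the challenged prefix pays for two. A letter inside it pays for two plus its signed effect on the counter, which is one, two or three. Stored $b$'s and input $\bar b$'s do not affect this count. The pair is accepted if $\rangle$ arrives while some allowance remains. The total allowance is $2|e\gamma|$ plus the value of the challenge, so some challenge leads to acceptance exactly when (M) holds.

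Under the empty challenge, the automaton also checks (M$\beta$), where $\beta$ is its mode, and accepts the pair if that check succeeds. This requires no further choice. In mode 0 it uses the record. In mode 1 it follows the pattern $c^{2|\gamma|}\bar b^{\,j}c^{2|e|}$, canceling $\bar b$'s against $b$'s. At the first departure from the pattern it abandons the check and continues counting $c$'s. After each accepted pair it clears the store down through the separator.

Only matching pairs are accepted. Now resolve the choices as follows. Choose mode 1 exactly when $e\in A_1$. Choose a challenge of largest value, taking the empty one if $\operatorname{err}(e\gamma)=0$. Both choices depend only on letters already read.

This run accepts every pair satisfying (M). If a pair satisfies (M$\beta$) but not (M), then $2|e\gamma|\ge F(e\gamma)$, so $\gamma$ is legal. Hence $e\in A_\beta$, the chosen mode is $\beta$, and the pair is again accepted.

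For (a), apply Lemma 2, give all rules weight $1$, and apply Lemma 1. ∎

Fix an integer $g\ge1$. For a header $e$, put
$$s=2^g,\qquad C(e)=18g(|e|+s),\qquad N(e)=2sC(e).$$
Call a pair *tight of type $\beta$* if its opening is $e\,a^{N(e)}b^{N(e)};$, its transcript is legal on $e$, and it satisfies (M$\beta$). Its closing then contains exactly $F(e\gamma)=2|e\gamma|$ letters $c$.

Let $U=u_1\cdots u_m$ consist of openings of this form, with headers $e_1,\dots,e_m$. The *pattern* of a set of spans is the following vector in $\{0,1\}^m$. Its $r$th bit is $1$ exactly when more than $C(e_r)$ maximal spans begin among the $a$'s and $b$'s of $u_r$.

**Lemma 4 (Every grammar reveals the types).** *Let $G'$ be a CNF grammar for $\mathcal L_M$ with at most $g$ nonterminals. Suppose the pairs of $W=Uo^Kv_m\cdots v_1$ are tight, of types $\beta_1,\dots,\beta_m$. Then in every $G'$-parse of $W$, the stack $\sigma_{|U|}$ has pattern $(\beta_1,\dots,\beta_m)$.*

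*Proof.* Fix a parse and an index $r$. Write $u_r=e\,a^Nb^N;$ and $v_r=\langle\gamma\#z\rangle$, and let $C=C(e)$.

**Type 1.** Suppose at most $C$ chunks begin in $a^Nb^N$. Then at most $C+1$ chunks cover $b^N$. Since $N>(C+1)s$, one of them contains more than $s$ of these $b$'s. Shrink it. We obtain a sentence by deleting letters only from $U$, including at least one $b$ of $u_r$.

There are still $m$ closings, so no semicolon was deleted. Thus $v_r$ must match a subsequence of $u_r$ with fewer than $N$ letters $b$. This rules out (M1), and the final state of $\gamma$ rules out (M0).

If $q$ header letters were deleted, the value of each challenge changes by at most $q$. The new value of $F$ is then at most
$$2(|e\gamma|-q)+q\le2|e\gamma|.$$
This rules out (M), a contradiction.

**Type 0.** Each chunk is the left child of a node that contains position $|U|+1$. These parents are nested and begin at distinct positions. Call those that begin in $a^Nb^N$ the *spine nodes*. We must show that there are at most $C$ of them.

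Assign each spine node a class. It is *early* if it ends before $v_r$, and *late* if it ends at or after the last letter of $v_r$. Otherwise its class is its right endpoint.

*Step 1: at most $9(|e|+s)$ classes occur.* Take a spine node that is neither early nor late, and shrink its yield to a word $Y$ with $|Y|\le s$. The new sentence has the form
$$u_1\cdots u_{r-1}\ e\,X\,Y\,R\ v_{r-1}\cdots v_1,$$
where $X\in\{a,b\}^*$ and $R$ is a nonempty proper suffix of $v_r$.

Its $r$th opening begins with $e$. Its $r$th closing from the right begins inside $Y$ and ends with $R$. The header and transcript of this pair therefore concatenate to $x'=e\,y\,\gamma'$, where $|y|\le s$ and $\gamma'$ is the part of $\gamma$ in $R$. Under each of the three matching conditions, $R$ has at most $F(x')$ letters $c$.

Suppose the endpoint lies in $\langle\gamma\#$, and let $q=|\gamma|-|\gamma'|$. A challenge to $x'$ ending within $ey$ has value at most $|e|+s$. A challenge ending within $\gamma'$ differs by at most $q+s$ from the corresponding challenge to $e\gamma$, whose value is at most $0$. All of $z$ lies in $R$, so
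$$2|e\gamma|\le F(x')\le2(|e\gamma|-q+s)+|e|+q+s.$$
Hence $q\le|e|+3s$, which leaves at most $|e|+3s+2$ endpoints.

Suppose instead that the endpoint lies in $z$. Then $\gamma'$ is empty and $F(x')\le3(|e|+s)$. Since $z$ consists of $c$'s, this leaves at most $3(|e|+s)+1$ endpoints.

Adding the early and late classes gives at most $4|e|+6s+5\le9(|e|+s)$ classes. This bound does not depend on the length of any transcript.

*Step 2: each class has at most $2g$ spine nodes.* Otherwise two nodes in one class have the same label, and both begin in $a^N$ or both begin in $b^N$. Replace the outer node by the inner one. On the left, this deletes a nonempty part of exactly one of those two blocks. On the right there are three possibilities.

- If the nodes have the same endpoint, nothing is deleted.
- If both are early, any deleted letters lie after $U$ and before $v_r$. So $v_r$ is still the $r$th closing from the right.
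- If both are late, any deleted letters lie after $v_r$. So there are still $m$ openings, and the first closings are still $v_m,\dots,v_r$.

In each case the new sentence pairs $v_r$ with an opening that has header $e$ and $i\ne j$. Condition (M) fails by tightness, (M0) fails because $i\ne j$, and (M1) fails because $\gamma$ ends in $\mathrm{halt}_0$. This is a contradiction.

There are thus at most $2g\cdot9(|e|+s)=C$ spine nodes. ∎

*Proof of Theorem 2.* Choose $D$ with $1/(D+1)<\epsilon$. Fix codes for the letters in $I$ and for $a$, $b$, $o$ and the semicolon. These do not depend on $M$. Effectively enumerate all pairs $(\Pi,g)$, where $\Pi$ is a randomized program and $g\ge1$, by indices $p\ge0$.

We enumerate $A_0$ and $A_1$ by running the following procedure in parallel for all $q\ge1$.

1. Let $p$ be the exponent of $2$ in $q$, and let $(\Pi,g)$ be the $p$th pair.
2. List the $m=2^{qD}$ integer vectors in $[2^q,2^{q+1})^D$ as headers $e_1,\dots,e_m$. Let $U_q$ be the concatenation of the openings $e_r\,a^{N(e_r)}b^{N(e_r)};$, with $N$ computed from $g$.
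3. Simulate $\Pi$ at position $|U_q|$ on the stream $U_q\,ooo\cdots$, over all coin sequences in parallel. Stop if the halted runs reach total probability at least $1-2^{-m}$.
4. If this happens, choose the first $\beta\in\{0,1\}^m$ for which the halted runs with output pattern $\beta$ have probability at most $2^{-m}$. Put each $e_r$ into $A_{\beta_r}$.

Different values of $q$ use disjoint sets of vectors. So $A_0$ and $A_1$ are disjoint and computably enumerable. Let $M$ be a counter machine for them, and let $\mathcal L=\mathcal L_M$. Lemma 3 gives (a).

For (b), let $g$ be the number of nonterminals of $G'$, and let $p$ be the index of $(\Pi,g)$. Consider any $q$ in which the exponent of $2$ is $p$. Every word $U_qo^K$ is a prefix of a sentence, since the closing $\langle\#\rangle$ matches every opening. Therefore $\Pi$ halts with probability one in step 3, and step 4 is reached.

Since $e_r\in A_{\beta_r}$, there is a closing $v_r$ that makes the $r$th pair tight of type $\beta_r$. Let
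$$W=U_q\,o^K\,v_m\cdots v_1,\qquad K=k(|U_q|)+1.$$
At position $|U_q|$ of $W$, the predictor behaves as in the simulation. By Lemma 4, it succeeds only if its output has pattern $\beta$. The runs counted in step 4 contribute probability at most $2^{-m}$, and so do all remaining runs. Its success probability is thus at most $2^{1-m}$.

Finally, $|U_q|\le\kappa\,2^{q(D+1)}$ for a constant $\kappa=\kappa(g,D)$. The eligible values of $q$ form an arithmetic progression. Given a large $t$, take the largest eligible $q$ with $\kappa\,2^{q(D+1)}\le t$. Then $m=\Omega(t^{D/(D+1)})$, which eventually exceeds $t^{1-\epsilon}+1$. ∎

**Corollary.** *Let $\mathcal L$ be as in Theorem 2.*

1. *Fix any CNF grammar for $\mathcal L$. Suppose an algorithm, with look-ahead bounded by a function of the position, lists at most $B(t)$ stacks at each position up to $t$. If its list always includes the stack of some parse of the input, then $B(t)\ge2^{t^{1-\epsilon}}$ for all large $t$.*
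2. *No PCFG in CNF for $\mathcal L$ is 1-represented by a computable distance with bounded look-ahead.*
3. *Some pushdown automaton for $\mathcal L$ has a resolver, but none has a computable resolver.*

*Proof.* For the first claim, output a uniformly random member of the list and apply Theorem 2. The other claims follow from the case $B=1$ and Lemmas 1–3. ∎

*Remark.* If a randomized list is only required to succeed with probability $1/2$ on each input, the bound on its width drops by just a factor of two. The result therefore covers particle filters too.

## 6 Computational Power of Left-to-Right Parsers on Typical Sentences

The sentences in Theorem 2 may be extremely rare. At a fixed length $n$, exhaustive search finds an optimal parser, so the question for typical sentences is one of efficiency. In this section parsers may depend on $n$.

### 6.1 Tie-free grammars

Let $p^*(G,n,k)$ be the largest probability under $P_n$ with which a distance with look-ahead $k$ induces a max-likelihood bracketing.

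**Theorem 3 (Near-optimal accuracy).** *There is a randomized algorithm with the following guarantee. It is given a tie-free grammar $G$ with rational weights, a length $n$ that $G$ generates, a look-ahead $k\le n$, and $\epsilon>0$. It outputs distances with look-ahead $k$ in total time $2^{\operatorname{poly}(1/\epsilon)}\operatorname{poly}(n,|G|)$. Under $P_n$, they induce the max-likelihood bracketing with probability at least $p^*(G,n,k)-\epsilon$.*

We use the following result of Kearns et al. (2002). Consider a Markov decision process with $A$ actions, rewards in $[0,1]$, discount $1-1/H$, and a simulator for its transitions. There is a randomized policy whose value is within $\delta$ of optimal at every state. It uses $(AH/\delta)^{O(H\log(H/\delta))}$ simulator calls per decision, regardless of the number of states.

*Proof.* For $1\le t<n$, let $X_t=w_1\cdots w_{t+1+k}$, and let $Y_t$ be the stack $\sigma_t$ of the max-likelihood bracketing. By Lemma 1, the task is to output $Y_t$ on seeing $X_t$, for every $t$. Note that $Y_t$ determines $Y_{t-1}$.

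We can sample $W$ given $X_t$ in polynomial time. Run the inside algorithm with the unread positions unconstrained, and sample a tree from the top down. Applying CKY to its yield gives a sample of $Y_t$ given $X_t$.

Put $\delta=\epsilon/8$ and $\mu_t(y)=\Pr[Y_t=y\mid X_t]$. At step $t$, draw $O(\delta^{-2}\log(n/\delta))$ samples, and *list* the stacks with empirical frequency at least $2\delta$. Call the step *accurate* if all empirical frequencies are within $\delta$ of $\mu_t$. By the Dvoretzky–Kiefer–Wolfowitz inequality, applied to any ordering of the stacks, all steps are accurate with probability at least $1-\delta$. Given $X_t$, the samples drawn so far carry no further information about $W$.

A *restricted* parser must choose at each step a listed stack that extends its previous stack. A step with at least two such choices is a *fork*. The parser gives up if it has no choice, or if it meets more than $J=\lceil\delta^{-2}\rceil$ forks.

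We claim that some restricted parser succeeds with probability at least $p^*-5\delta$. Let $y_t^*$ be the span sets obtained from an optimal distance as in Lemma 1, and follow them while this is permitted. There are three sources of loss.

1. Some step is inaccurate. This has probability at most $\delta$.
2. An accurate list omits $y_t^*$. Then $\mu_t(y_t^*)<3\delta$. Conditioning on the first time this inequality holds shows that it occurs together with eventual success with probability at most $3\delta$.
3. There are more than $J$ accurate forks. Let $E_t$ be the event that the optimal parser first errs at step $t$. At an accurate fork, some extension $y\ne y_t^*$ of $y_{t-1}^*$ has $\mu_t(y)\ge\delta$. So $E_t$ has probability at least $\delta$, given everything observed so far. The events $E_t$ are disjoint, so the expected number of accurate forks is at most $1/\delta$. By Markov's inequality, this loss is at most $\delta$.

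This proves the claim.

Restricted parsing is a Markov decision process whose states are the histories at forks. It has at most $1/\delta$ actions and at most $J$ decisions. The reward is $1$ if the final bracketing is correct, and $0$ otherwise. To simulate a transition, sample $W$ given the current prefix and run to the next fork or to the end. This takes polynomial time.

Discounting with $H=J/\delta$ changes values by at most $\delta$, and sparse sampling loses at most another $\delta$. Implementing the rational sampling probabilities with fair coins can be made to lose at most $\delta$ more. The total loss is at most $8\delta=\epsilon$. ∎

*Remark.* The proof also works with ties if the target is the particular bracketing returned by CKY. The next theorem shows that it is much harder to compete with a parser that may choose among tied parses.

### 6.2 General grammars

A *one-way permutation* is a polynomial-time map $f$ that permutes $\{0,1\}^m$ for every $m$, and that every polynomial-size circuit family inverts on a uniform input with probability $m^{-\omega(1)}$.

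**Theorem 4 (Limitation of efficient parsers).** *Assume that a one-way permutation exists. Then there is a PCFG $G$ that is 1-represented by a distance with look-ahead $0$ and has the following property. For every constant $k$, distances with look-ahead $k$ computed by circuits of size polynomial in $n$ induce a max-likelihood bracketing with probability $O(n^{-1/4})$ under $P_n$.*

*Proof.* The brackets will spell out a computation that inverts $f$. Later words will test one place in that computation.

**Tableaux.** A *board* is a word $y\,\square^{h-m}*^{\ell-h}$ with $y\in\{0,1\}^m$ and $1\le m<h<\ell$. We view its $\ell$ cells as rows of width $h$.

Consider a nondeterministic Turing machine that guesses $x\in\{0,1\}^m$ and checks that $f(x)=y$. It has no move if the check fails. It idles if the check succeeds or if it runs out of tape. The standard tableau encoding gives a finite set $\Gamma$ of tiles, a vertical compatibility relation, and an integer $\alpha\ge2$ with the following properties.

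- A finite automaton, reading the board together with its tiles, checks the first row and horizontal compatibility.
- Every board can be tiled so that this check passes and all tiles at distance $h$ are vertically compatible. Each tile can be chosen as a function of the board up to that cell: copy the input in the first row, then follow the computation that guesses $f^{-1}(y)$.
- Suppose $m\ge2$, $h\ge m^\alpha$ and $\ell>h^2$. If the automaton accepts and the first $h^2$ tiles are vertically compatible, a polynomial-time *extractor* recovers $f^{-1}(y)$ from those tiles.

**The max-likelihood bracketings.** Write each cell as a constant number of copies of its letter, so that distinct bracketings of the cell can encode the elements of $\Gamma$. An *episode* is a board followed by $a^ib^j$, with $i,j\ge1$. A sentence is a possibly empty sequence of episodes followed by a nonempty run of $o$'s. Its top level is right-branching.

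Above the cells, an episode has a fixed shape. Join the last cell with the first letter of $a^ib^j$. Then repeatedly attach the next letter on the right and the next cell on the left. When one side runs out, attach what remains of the other, one item at a time.

Give an episode four kinds of derivation, all of this shape.

- A *checking* derivation has weight $1$. It requires that the automaton accept, that $i+j<\ell$, and that tiles $\ell-i-j$ and $\ell-i$ be vertically compatible. The latter tile is attached with the first $b$. The former is the next cell after the one attached with the last $b$. So finitely many labels suffice for the check.
- Three *lenient* derivations allow any tiles. Their weights are $4^\lambda/2$, for $\lambda=j-h$, $\lambda=h-j$ and $\lambda=i+j+1-\ell$ respectively. These exponents are affine in the numbers of cells and letters of each kind, so rule weights implement them.

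Call an episode *active* if $j=h$ and $i+j<\ell$. In an active episode all lenient weights are at most $1/2$, so the best tilings are those that pass the check. In an inactive episode some lenient weight is at least $2$, so all tilings tie. The correct tableau is thus always optimal. It is $0$-causal, so Lemma 1 gives the required distance.

**The sentence distribution.** Let $\rho$ be the law of the number of leaves of a tree in which each node independently has zero or two children, with probability $1/2$ each. This law is decreasing and satisfies $\rho(x)=\Theta(x^{-3/2})$. In a *random episode*, the five numbers $m,\ h-m,\ \ell-h,\ i,\ j$ are independent with law $\rho$, and $y$ is uniform.

Rules of the form $X\to XX$ generate these blocks. So there is a second grammar for the same language, with rule weights at most $1$, in which the total weight $\nu(W)$ of a sentence is the product of its episode probabilities.

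Choose an integer $Q\ge2$ such that, in the first grammar, each tree with $n$ leaves has weight at least $Q^{-n}$, and all of them together have weight at most $(Q/2)^n$. In the second grammar, duplicate preterminals so that each leaf can be derived in $Q^3$ ways, each with an extra factor $Q^{-2}$. Its trees now have weight at most $Q^{-2n}$, while its sentences have total weight $Q^n\nu(W)$.

Let $G$ be the normalized union of the two grammars. Its max-likelihood parses all come from the first grammar. Its distribution $P_n$ is within $2^{-n}$ in total variation of $\nu/Z_n$ on sentences of length $n$, where
$$Z_n=\sum_{K\ge0}\Pr[S_K<n]\ge1$$
and $S_K$ is the total length of $K$ independent random episodes. Since
$$\Pr[S_K\ge n]\le \frac{K\,\mathbb E\min(S_1,n)}{n}=O(K/\sqrt n),$$
we have $Z_n=\Omega(\sqrt n)$.

**Failure of small circuits.** Fix the circuits and a large $n$. Call an episode *hard* if
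$$m=\lceil n^{1/(200\alpha)}\rceil,\qquad h=m^\alpha,\qquad \ell=2h^2.$$
Consider $K_0=\lceil n^{1/4}\rceil$ independent random episodes. On a hard board that ends before position $n$, Lemma 1 shows that the parser fixes its first $h^2$ tiles before seeing $i$ or $j$.

Given the earlier episodes, these tiles are computed from the uniform string $y$ by a circuit of size $\operatorname{poly}(n)=\operatorname{poly}(m)$. By one-wayness, the probability that the extractor succeeds on any of these boards is $n^{-\omega(1)}$.

If the extractor fails, at least one pair $(i,j)$ forces a parsing error. If there is a vertical violation among the first $h^2$ tiles, choose the active pair that tests it. Otherwise the cells are malformed or the automaton rejects every completion, and any active pair will do. Designate one such pair. If the extractor succeeds, or the board does not end before position $n$, designate $(1,h)$.

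Given the past, each episode is hard and draws its designated pair with probability at least
$$\rho(2h^2)^5=\Omega(m^{-15\alpha})\ge n^{-1/8}.$$
So the probability that all $K_0$ episodes end before position $n$ without forcing an error is at most
$$(1-n^{-1/8})^{K_0}+n^{-\omega(1)}=n^{-\omega(1)}.$$

A sentence of length $n$ has fewer than $n$ episodes. Summing over their number bounds the success probability by
$$2^{-n}+\frac{K_0+n\cdot n^{-\omega(1)}}{Z_n}=O(n^{-1/4}).\qquad∎$$

## 7 Conclusion

For tie-free PCFGs, the context-based analysis of Li and Risteski (2021) also describes what efficient algorithms can do. For general PCFGs there is a second limitation. A safe decision may be determined by the words already read and still be impossible to compute. Theorem 2 shows that this can hold for every normal-form grammar of a language, even with a nearly exponential beam.

Three questions remain open. We do not know whether the width in Theorem 2 can be raised to $2^{\Omega(t)}$. Our counterexamples use exact ties, and we do not know whether a gap between representable and computable parsers persists for generic rule probabilities. Finally, our positive results assume that the grammar is known, and do not say whether training a language model finds the parsers they describe.

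## References

- S. Abney, D. McAllester and F. Pereira. Relating probabilistic grammars and automata. *ACL*, 1999.
- S. Almagor, U. Boker and O. Kupferman. What's decidable about weighted automata? *ATVA*, 2011.
- A. Bedi and K. Lehtinen. Explorability in pushdown automata. arXiv:2511.04048, 2025.
- Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
- Z. Chi. Statistical properties of probabilistic context-free grammars. *Computational Linguistics* 25, 1999.
- A. Condon. The complexity of the max word problem and the power of one-way interactive proof systems. *Computational Complexity* 3, 1993.
- S. Cook. The complexity of theorem-proving procedures. *STOC*, 1971.
- C. Dyer, A. Kuncoro, M. Ballesteros and N. A. Smith. Recurrent neural network grammars. *NAACL*, 2016.
- H. Gabow, J. Bentley and R. Tarjan. Scaling and related techniques for geometry problems. *STOC*, 1984.
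- S. Guha, I. Jecker, K. Lehtinen and M. Zimmermann. A bit of nondeterminism makes pushdown automata expressive and succinct. *Logical Methods in Computer Science* 20(1), 2024.
- M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.
- S. C. Kleene. A symmetric form of Gödel's theorem. *Indagationes Mathematicae* 12, 1950.
- D. E. Knuth. On the translation of languages from left to right. *Information and Control* 8, 1965.
- D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation* 4, 1994.
- Y. Li and A. Risteski. The limitations of limited context for constituency parsing. *ACL*, 2021. arXiv:2106.01580.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- R. Parikh. On context-free languages. *Journal of the ACM* 13, 1966.
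- Y. Shen, Z. Lin, C.-W. Huang and A. Courville. Neural language modeling by jointly learning syntax and lexicon. *ICLR*, 2018.
- Y. Shen, S. Tan, A. Sordoni and A. Courville. Ordered neurons: Integrating tree structures into recurrent neural networks. *ICLR*, 2019.
- A. Stolcke. An efficient probabilistic context-free parsing algorithm that computes prefix probabilities. *Computational Linguistics* 21, 1995.
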